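\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hrow}{\mathcal{H}_{\mathrm{row}}}
\newcommand{\Prow}{P_{\mathrm{row}}}
\newcommand{\Pcol}{P_{\mathrm{col}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{Minimax Rates for Distributional Matrix Completion\\ in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

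\begin{document}
\maketitle

\begin{abstract}
When each cell of a table holds a batch of measurements, filling a gap means estimating a distribution. Feitelberg, Choi, Agarwal and Dwivedi studied this problem for an $N\times M$ matrix of distributions on $\R$ that are Lipschitz in a $d$-dimensional latent row factor, with each cell observed with probability $p$ through $n$ samples. Their entrywise bound on the squared 2-Wasserstein error is $n^{-1}+(Np)^{-2/(d+2)}+(p\sqrt M)^{-1}$, up to logarithms. We show that the minimax rate in probability is
\[
(Np)^{-2/d}+(nNp)^{-2/(d+2)}+\frac{\log(nMp)}{nMp},
\]
up to constants, for every $n\ge1$, once a row has logarithmically many observed cells. The upper bound needs no smoothness of the densities and allows missingness that depends on the latent factors. We also find the sharp rate for distributions on $\R^q$, $q\ge3$. The optimal estimator searches over partitions of the rows and takes exponential time. We give two polynomial-time alternatives. One squares a term of the earlier theorem and removes another. The other is optimal up to logarithms for square or wide matrices with bounded densities, when $d\ge2$ or $n\le Np$.
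\end{abstract}

\section{Introduction}\label{sec:intro}

A record of demand by store and week, or of blood pressure by patient and time window, has several measurements in each filled cell. A decision about an empty cell may turn on a quantile or a tail probability, so the object to impute is a distribution. \citet{feitelberg} formulated this task as distributional matrix completion and proposed the estimator Dist-NN. For a target $(i,j)$, it collects the set $\cN$ of rows that are observed in column $j$ and lie within estimated distance $\eta$ of row $i$. It then returns the Wasserstein barycenter of their cells in that column.

Their main theorem (Thm.~2) concerns a row-Lipschitz latent factor model with regular distributions on $\R$. With the number of rows held fixed and $n_j$ samples per cell in column $j$, it states that
\begin{equation}\label{eq:old}
W_2^2(\hat\mu_{ij},\mu_{ij})=O_p\Big(\eta+\frac1{p\sqrt M}+\frac1{n_j|\cN|}+\frac{\log^2n_j}{n_j^2}\Big).
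\end{equation}
For row factors uniform on $[0,1]^d$ and $n$ samples in every cell, their Cors.~1 and~4 tune $\eta$ and obtain
\begin{equation}\label{eq:oldrate}
W_2^2(\hat\mu_{ij},\mu_{ij})=\tilde O_p\Big(\frac1n+(Np)^{-2/(d+2)}+\frac1{p\sqrt M}\Big).
\end{equation}
This bound vanishes only if $n\to\infty$ and pairs of rows share many columns. Moreover, two of its three terms gain nothing from a larger $n$. We show that none of these features is intrinsic, and we identify the optimal rate.

\subsection{Our approach: pooling and testing partitions}

We change both steps of Dist-NN. In place of a barycenter, we pool the raw samples of the neighbors. In place of comparing rows two at a time, we choose all neighborhoods together. Each partition of the rows yields a completed matrix, and held-out cells decide among these matrices through pairwise tests.

The difficulty lies in the tests. An empirical Wasserstein distance carries the sampling error of a single cell, and this bias does not average out across cells. Likelihood ratios are unavailable, because distributions that are close in $W_2$ can be mutually singular. We instead average over the held-out sample a transport potential, taken halfway along the geodesic between the two candidates. This statistic is linear in the empirical distribution, and its mean separates the candidates by a multiple of their squared distance.

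\subsection{Motivating example: few samples or few shared columns}

The number of readings in a monitoring window is limited by the instrument, and two rows of a sparse table may have almost no observed column in common. Table~\ref{tab} shows that accurate imputation is possible in both situations. It also shows a polynomial gain when data are plentiful.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Regime & Bound \eqref{eq:oldrate} & Minimax rate\\
\midrule
$p\asymp1$, $n=1$ & does not vanish & $N^{-2/3}$\\
$p\asymp1$, $n=N$ & $N^{-1/2}$ & $N^{-4/3}$\\
$p=N^{-1/2}$, $n=N$ & does not vanish & $N^{-1}$\\
\bottomrule
\end{tabular}
\caption{Squared Wasserstein error for distributions on $\R$, with $M=N$ and $d=1$.}\label{tab}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A sharper bound under weaker regularity (Sec.~\ref{sec:rate}).} Thm.~\ref{thm:main} is a finite-sample bound for any number of samples per cell. It covers multivariate distributions, Gaussians, and observation probabilities that depend on the latent factors. All three lie outside the scope of \eqref{eq:old}.
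\item \textbf{A matching lower bound (Sec.~\ref{sec:lower}).} Every term of the resulting rate is necessary, including the logarithm. On $\R$, the hard instances are regular in the sense of \citet{feitelberg}.
\item \textbf{Polynomial-time estimators (Sec.~\ref{sec:poly}).} Pooling over the Dist-NN neighborhood replaces $1/(p\sqrt M)$ in \eqref{eq:old} by its square and deletes the last term. An iterated spectral method comes within logarithms of the minimax rate under the conditions given after Thm.~\ref{thm:spectral}.
\end{enumerate}

\subsection{Related work}

\paragraph{Distributional matrix completion.} The closest work is \citet{feitelberg}, whose model we adopt. Their two-sided variant has bias of the same order as Dist-NN. Their doubly robust variant relies on an interaction condition that we do not impose. \citet{choi} analyze nearest neighbors for kernel mean embeddings, allow confounded missingness, and identify a regime where their method is minimax up to a logarithm. \citet{wang} assume that the embeddings have low Tucker rank and obtain consistency with bounded $n$. Both papers measure error by maximum mean discrepancy, which in general does not control $W_2$ at the same rate.

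\paragraph{Scalar latent variable models.} Nearest-neighbor guarantees appear in \citet{li}, and \citet{sadhukhan} treat functions that are smooth in both factors. Searching over partitions, at a price of $\log k$ per row for $k$ groups, is the approach of \citet{gao15} and \citet{gao16}, who use least squares. \citet{xu} obtains the exponent $2/(d+2)$ for Lipschitz graphons by singular value thresholding. Our spectral method builds on singular value projection \citep{jain} and trimming \citep{keshavan}. The idea of giving up a few rows and columns in every round is from \citet{kelner}.

\paragraph{Barycenters and distributional regression.} \citet{bigot} bound the risk of empirical barycenters. With a bounded number of samples per distribution, a population barycenter is in general not identifiable \citep{peng}, and \citet{bourarach} determine the resulting minimax rates. Pooling avoids this obstacle. Local pooling is standard when covariates are observed \citep{dombry,benezet}, and our exponent $2/(d+\max\{q,2\})$ is the one familiar from that setting.

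\paragraph{Estimation by testing.} Our selection rule is the T-estimator of \citet{birge}, which descends from \citet{lecam}. Sums of bounded antisymmetric statistics are used by \citet{bbs} for the Hellinger loss and by \citet{baraud} for other losses, including $W_1$. We supply such a statistic for a truncated $W_2^2$ loss.

\subsection{Organization}

Sec.~\ref{sec:setup} states the model. Sec.~\ref{sec:tools} treats pooling and selection without reference to matrices, and Sec.~\ref{sec:mc} applies them. Proofs are in the appendices.

\section{Setup and assumptions}\label{sec:setup}

\subsection{Problem setup}

The matrix has $N+1$ rows and $M+1$ columns. Cell $(u,v)$ has an unknown distribution $\mu_{uv}$ on $\R^q$ with finite second moment. If $A_{uv}=1$ we see $n\ge1$ i.i.d.\ draws from it, with empirical distribution $Y_{uv}$. If $A_{uv}=0$ we see nothing. Should the sample sizes $n_v$ vary by column, we keep $n=\min_vn_v$ draws per cell, except in Prop.~\ref{prop:pooled}. The target is a fixed cell $(i,j)$, and none of our estimators uses its samples.

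\subsection{Optimal transport: distance and potentials}\label{sec:ot}

The squared distance $W_2^2(a,b)$ is the minimum of $\E|X-X'|^2$ over couplings of $X\sim a$ and $X'\sim b$. On $\R$ it equals the squared $L^2$ distance between the quantile functions. We use two classical facts.
\begin{itemize}
\item For an optimal coupling there is a proper lower semicontinuous convex $\psi$ with $X'\in\partial\psi(X)$ almost surely \citep[Thm.~2.12]{villani}.
\item The Moreau envelope $\psi_1(s)=\min_x\{\psi(x)+\frac12|s-x|^2\}$ has gradient $s-\mathrm{prox}(s)$, where $\mathrm{prox}(s)$ is the unique $x$ with $s-x\in\partial\psi(x)$. The map $s\mapsto s-2\,\mathrm{prox}(s)$ is 1-Lipschitz \citep[Chs.~4, 12 and 16]{bauschke}.
\end{itemize}

\subsection{Factor model and assumptions}

\begin{assumption}[Row-Lipschitz factor model]\label{a:factor}
Row factors $x_u\sim\Prow$ and column factors $y_v\sim\Pcol$ are all independent, and $\mu_{uv}=f(x_u,y_v)$ for a measurable $f$. The row factors lie in a bounded metric space $(\Hrow,d_{\rm row})$, and $W_2(f(x,y),f(x',y))\le L\,d_{\rm row}(x,x')$ for all $x,x',y$.
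\end{assumption}

We assume nothing about the dependence of $f$ on $y$. We also need no bound on the ratio $c_f$ of \citet{feitelberg}, which compares row distances in column $j$ with their average over columns.

Given a measurable partition of $\Hrow$, draw $x\sim\Prow$, then draw $x'$ from $\Prow$ conditioned on the part containing $x$, and draw $y\sim\Pcol$ independently. The role of the threshold $\eta$ is played by
\[
\eta_k=\inf_{\text{partitions into at most $k$ parts}}\E\,W_2^2\big(f(x,y),f(x',y)\big).
\]
If $\Hrow=[0,1]^d$ with the Euclidean metric, a grid of $\lfloor k^{1/d}\rfloor^d$ cubes gives
\begin{equation}\label{eq:eta}
\eta_k\le4dL^2k^{-2/d}.
\end{equation}

\begin{assumption}[Missingness]\label{a:miss}
Given the factors, the $A_{uv}$ are independent of each other and of the samples, which are independent across cells. Moreover, $A_{uv}\sim\mathrm{Bernoulli}(\pi(x_u,y_v))$ for an unknown function with $p\le\pi\le\kappa p$.
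\end{assumption}

The case $\kappa=1$ is the missing-completely-at-random (MCAR) assumption behind \eqref{eq:old}.

\subsection{The class of distributions}

\begin{assumption}[Regularity]\label{a:reg}
There are $\sigma>0$ and a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that every $\mu=f(x,y)$ satisfies:
\begin{enumerate}
\item[(a)] $\Var_\mu(\phi)\le\sigma^2\int|\nabla\phi|^2d\mu$ for every $\phi$ with Lipschitz gradient (a Poincar\'e inequality);
\item[(b)] $\E W_2^2(\hat\mu_m,\mu)\le\omega(1/m)$ for all $m\ge1$, where $\hat\mu_m$ is the empirical distribution of $m$ i.i.d.\ draws.
\end{enumerate}
\end{assumption}

\begin{example}[Lipschitz images of a cube]\label{ex:cube}
Let $\cR_q(\Lambda)$ be the set of laws of $Q(U)$, where $U$ is uniform on $[0,1]^q$ and $Q:[0,1]^q\to\R^q$ is $\Lambda$-Lipschitz. Write $\bar q=\max\{q,2\}$. The uniform law satisfies (a) with $\sigma=1$. It satisfies (b) with $\omega(s)=C_qs^{2/\bar q}$ if $q\ne2$, and with $\omega(s)=Cs\log(e+1/s)$ if $q=2$ \citep{akt,ledoux,bobkovledoux}. Pushing forward by $Q$ multiplies $\sigma^2$ and $\omega$ by at most $\Lambda^2$.
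\end{example}

A density that is at least $1/\Lambda$ on its supporting interval has a $\Lambda$-Lipschitz quantile function. Hence $\cR_1(\Lambda)$ contains the regular distributions of \citet{feitelberg}, and their smoothness and shape conditions can be dropped.

\begin{example}[Log-concave distributions]\label{ex:lc}
Log-concave laws on $\R$ with variance at most $V$, such as Gaussians and exponentials, satisfy (a) with $\sigma^2=12V$ \citep{bobkov}. They satisfy (b) with $\omega(s)=CVs\log(e+1/s)$ \citep[Sec.~6]{bobkovledoux}.
\end{example}

\section{Pooling and selection in the Wasserstein space}\label{sec:tools}

\subsection{Pooling in place of barycenters}

The last term of \eqref{eq:old} arises in estimating the barycenter of the neighbors. That barycenter is only an intermediate quantity, and the pooled sample can be compared with the target directly.

\begin{lemma}[Pooling]\label{lem:pool}
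Let $\mu$ satisfy Assum.~\ref{a:reg}(b). Draw $n$ points independently from each of $\nu_1,\dots,\nu_K$, and let $\hat\nu$ be the empirical distribution of all $nK$ points. Then
\[
\E W_2^2(\hat\nu,\mu)\le\frac2K\sum_{l=1}^KW_2^2(\nu_l,\mu)+2\,\omega\Big(\frac1{nK}\Big).
\]
\end{lemma}

\subsection{A test between two distributions}

\begin{lemma}[Midpoint potential]\label{lem:mid}
For distributions $a,b$ on $\R^q$ with finite second moments, there are functions $\phi_{a,b}=-\phi_{b,a}$ with 2-Lipschitz gradient such that, for every $\mu$ with finite second moment,
\[
\int\phi_{a,b}\,d\mu\le W_2^2(\mu,a)-\tfrac14W_2^2(a,b),\qquad
\int|\nabla\phi_{a,b}|^2d\mu\le8\big(W_2^2(\mu,a)+W_2^2(a,b)\big).
\]
\end{lemma}

No regularity of $a$ or $b$ is required. We apply the lemma to finitely supported distributions, for which $\phi_{a,b}$ comes from a linear program and can be chosen by a fixed measurable rule.

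Fix $\tau>0$, and let $\chi(s)=\max\{-1,\min\{s,1\}\}$. For an empirical distribution $Y$, define a truncated loss and a test statistic by
\[
\ell(a,b)=\min\Big\{1,\frac{W_2^2(a,b)}\tau\Big\},\qquad
\Psi(Y;a,b)=\chi\Big(\frac1\tau\int\phi_{a,b}\,dY\Big).
\]
Positive values of $\Psi$ favor $b$. Throughout, $C_0=10^6$; we have not optimized constants.

\begin{lemma}[One cell]\label{lem:test}
Let $Y$ be the empirical distribution of $n$ i.i.d.\ draws from a law $\mu$ satisfying Assum.~\ref{a:reg}(a). If $\tau\ge C_0\sigma^2/n$, then for all $a,b$,
\[
\E\,e^{\Psi(Y;a,b)}\le1+16\,\ell(\mu,a)-\tfrac1{32}\,\ell(a,b).
\]
\end{lemma}

The right side contains no additive sampling error. Evidence can therefore accumulate over cells, even if no single cell distinguishes $a$ from $b$. The truncation caps the influence of each cell. As a result, the randomness of the mask also contributes at scale $\tau$, which may be as small as $C_0\sigma^2/n$.

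\subsection{Selecting among arrays of distributions}

Let $\cI$ be a finite set of cells with laws $\mu=(\mu_e)_{e\in\cI}$. Independently across cells, $e$ is \emph{available} with probability $p_e\in[p,\kappa p]$. An available cell reveals the empirical distribution $Y_e$ of $n$ independent draws from $\mu_e$. Let $a^1,\dots,a^J$ be fixed arrays of distributions indexed by $\cI$, and put
\begin{gather}
\cL(a,b)=\sum_{e\in\cI}\ell(a_e,b_e),\qquad
\Psi(s,t)=\sum_{e\text{ available}}\Psi(Y_e;a^s_e,a^t_e),\notag\\
D(s)=\max\{\cL(a^s,a^t):t\in[J],\ \Psi(s,t)\ge0\}.\label{eq:D}
\end{gather}
Thus $D(s)$ is the distance from candidate $s$ to the farthest candidate that it fails to beat.

\begin{proposition}[Selection]\label{prop:select}
Suppose that each $\mu_e$ satisfies Assum.~\ref{a:reg}(a) and that $\tau\ge C_0\sigma^2/n$. For an absolute constant $C$, any minimizer $\hat s$ of $D$ satisfies
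\[
\E\,\cL(\mu,a^{\hat s})\le C\Big(\kappa\min_s\cL(\mu,a^s)+\frac{\log(eJ)}p\Big).
\]
\end{proposition}

\section{Distributional matrix completion at the minimax rate}\label{sec:mc}

\subsection{The partition estimator}

The tuning parameters are a number of groups $k\ge1$ and a truncation level $\tau$.

\begin{description}
\item[Step 1: Split the cells.] Mark every cell, observed or not, as \emph{training}, \emph{test} or \emph{spare}, independently and uniformly. Then reset the mark of $(i,j)$ to spare. Let $\cI$ be the set of non-training cells.
\item[Step 2: Pool within groups.] For each labeling $z:[N+1]\to[k]$ and each $(u,v)\in\cI$, let $a^z_{uv}$ be the empirical distribution of all samples in the observed training cells $(u',v)$ with $z(u')=z(u)$. If there are none, use the point mass at $0$.
\item[Step 3: Choose a labeling.] Treat the observed test cells as available, and let $\hat z$ minimize \eqref{eq:D} over the arrays $a^z$, breaking ties uniformly at random. Return $\hat\mu_{ij}=a^{\hat z}_{ij}$.
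\end{description}

\subsection{Error rate and consistency}\label{sec:rate}

\begin{theorem}[Error of the partition estimator]\label{thm:main}
Let Assums.~\ref{a:factor}--\ref{a:reg} hold. There is an absolute constant $C$ such that, for all $N,M,n,k\ge1$ and $\tau\ge C_0\sigma^2/n$,
\[
\E\min\{W_2^2(\hat\mu_{ij},\mu_{ij}),\tau\}\le C\kappa^2\bigg[\eta_k+\omega\Big(\frac k{nNp}\Big)+\tau\Big(\frac k{Np}+\frac{\log(ek)}{Mp}\Big)\bigg].
\]
\end{theorem}

The first term is the bias within a group, and the second is the sampling error of about $nNp/k$ pooled points. The third accounts for groups with no observation in the target column. The fourth is the cost of learning the groups. It involves the number $Mp$ of observations in a row, whereas \eqref{eq:old} involves the overlap $Mp^2$ of two rows.

For row factors in $[0,1]^d$, define
\begin{equation}\label{eq:r}
r=(Np)^{-2/d}+(nNp)^{-2/(d+\bar q)}+\frac{\log(e+nMp)}{nMp}.
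\end{equation}

\begin{corollary}[Rate on the hypercube]\label{cor:rate}
Let Assums.~\ref{a:factor} and~\ref{a:miss} hold with $\Hrow=[0,1]^d$, and let $f$ take values in $\cR_q(\Lambda)$ with $q\ne2$. For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $(\delta,d,q,L,\Lambda,\kappa)$, with the following property. If $Np,Mp\ge C$ and $n\ge1$, then for the choice of $(k,\tau)$ in App.~\ref{app:cor},
\[
\Prob\Big(W_2^2(\hat\mu_{ij},\mu_{ij})>C\big(r+e^{-cMp}\big)\Big)\le\delta.
\]
For $q=2$, and for Ex.~\ref{ex:lc} with $V$ in place of $\Lambda$, the same holds with $\rho=r+e^{-cMp}$ replaced by $\rho\log(e+1/\rho)$.
\end{corollary}

Consistency thus requires only $Np\to\infty$ and $Mp\to\infty$, even with one sample per cell. For $q=1$ the bound is always $O\big((Np)^{-2/(d+2)}+\log(Mp)/(Mp)\big)$. Its order therefore never exceeds that of \eqref{eq:oldrate}, whatever the sample sizes in the individual columns.

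\subsection{A matching lower bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d,q\ge1$ and $L>0$. There are $c,C>0$, depending only on $(d,q,L)$, such that the following holds whenever $Np,Mp\ge C$ and $n\ge1$. There is an MCAR model satisfying Assum.~\ref{a:factor}, with row factors uniform on $[0,1]^d$ and entries in $\cR_q(2)$, in which every estimator $\tilde\mu$ that does not see cell $(i,j)$ has
\[
\Prob\Big(W_2^2(\tilde\mu,\mu_{ij})\ge c\big(r+e^{-CMp}\big)\Big)\ge\frac1{16}.
\]
This holds even if $f$ is known. The entries have densities between $2/3$ and $2$ on $[0,1]^q$. For $q=1$ they are regular in the sense of \citet[Def.~1]{feitelberg}.
\end{theorem}

The exponential terms are at most $r$ once $Mp\ge C'\log(e\min\{n,Np\})$ for a large enough $C'$. In that range, fix $\delta<1/16$, $\Lambda\ge2$ and $q\ne2$. Cor.~\ref{cor:rate} and Thm.~\ref{thm:lower} then show that \emph{the smallest squared error that can be guaranteed with probability $1-\delta$ is of exact order $r$}. Outside that range, the two bounds differ in order only through the constant in the exponent.

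\subsection{Polynomial-time estimators}\label{sec:poly}

\paragraph{Pooled Dist-NN.} Let $\rho_{iu}$ be the average of $W_2^2(Y_{iv},Y_{uv})$ over the columns $v\ne j$ observed in both rows, with $\rho_{iu}=\infty$ if there are none. The Dist-NN neighborhood is $\cN=\{u\ne i:A_{uj}=1,\ \rho_{iu}\le\eta\}$. Let $\hat\mu^{\rm pool}_{ij}$ be the empirical distribution of all samples in the cells $(u,j)$, $u\in\cN$.

\begin{proposition}[Rate for pooled Dist-NN]\label{prop:pooled}
Assume MCAR, Assum.~\ref{a:factor} and Assum.~\ref{a:reg}(b). The row factors may be fixed, and the sizes $n_v\ge1$ are arbitrary. Suppose that for each $y$ the laws $f(\cdot,y)$ are supported in a common set of diameter $R$. With probability at least $1-\delta$, either $\cN$ is empty or
\[
W_2^2(\hat\mu^{\rm pool}_{ij},\mu_{ij})\le\frac{16}\delta\bigg[\eta+\frac{R^2\log(4N/\delta)}{Mp^2}+\omega\Big(\frac1{n_j|\cN|}\Big)\bigg].
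\]
\end{proposition}

Under the hypotheses of \eqref{eq:old}, we may take $R=2\Lambda+L\,\mathrm{diam}(\Hrow)$ and $\omega$ linear. The bound then reads $O_p\big(\eta+1/(Mp^2)+1/(n_j|\cN|)\big)$, and $n_j$ need not grow.

\paragraph{Iterated spectral estimator.} Let $q=1$, assume MCAR with known $p$, and let the entries be supported in $[0,1]$. Restrict to an $m\times m$ submatrix containing $(i,j)$, where $m=\min\{N,M\}+1$, and order its rows and columns at random. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto step functions with $m$ equal steps. Represent each observed cell by $Z_{uv}$, the image under $\Pi$ of either its empirical CDF or its empirical quantile function. In an orthonormal basis $Z_{uv}\in\R^m$, so an array of cells becomes a matrix with $m$ scalar columns per original column.

Set $T=\lceil2\log_2m\rceil$, $\gamma=\delta/(16T)$, $p_0=p/(2T)$ and $p_t=p_0/(1-(t-1)p_0)$ for $t\in[T]$. Give every cell an independent uniform fold in $[2T]$, and move $(i,j)$ to fold $2T$. Let $\Omega_t$ be the set of observed cells in fold $t$, and let $\Omega_{<t}=\bigcup_{s<t}\Omega_s$. Start with $\hat\Theta^0=0$ and with all rows and columns active. For $t=1,\dots,T$, do the following.

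\begin{description}
\item[Step 1: Trim.] Give each active cell of $\Omega_t$ the score $\|Z_{uv}-\hat\Theta^{t-1}_{uv}\|^2/p_t$, and let $S$ be the total score. Deactivate every row and column whose scores sum to more than $S/(\gamma m)$.
\item[Step 2: Correct.] On the remaining cells, set $X_{uv}=Z_{uv}$ if $(u,v)\in\Omega_{<t}$. Otherwise set
$X_{uv}=\hat\Theta^{t-1}_{uv}+p_t^{-1}\mathbf 1\{(u,v)\in\Omega_t\}(Z_{uv}-\hat\Theta^{t-1}_{uv})$.
\item[Step 3: Project.] Take a best rank-$k$ approximation of $X$ in Frobenius norm, and project each of its cells onto the unit ball. Call the result $\hat\Theta^t$.
\end{description}
Finally, convert $\hat\Theta^T_{ij}$ into a distribution $\hat\mu^{\rm sp}_{ij}$ as in App.~\ref{app:convert}. The output is arbitrary if $(i,j)$ has been deactivated.

\begin{theorem}[Rate for the spectral estimator]\label{thm:spectral}
In this setting, let Assum.~\ref{a:factor} hold with $\Hrow=[0,1]^d$, and let all quantile functions be $\Lambda$-Lipschitz, $\Lambda\ge2$. There are $c,C>0$, depending only on $(\delta,d,L,\Lambda)$, such that the following holds. Suppose $P=c\,mp/\log^3m\ge1$, and put
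\[
n'=\min\{n,P\},\qquad k=\big\lfloor\min\{P,(n'P)^{d/(d+2)}\}\big\rfloor,\qquad
\tilde r=P^{-2/d}+(n'P)^{-2/(d+2)}.
\]
The estimator runs in time polynomial in $m$ and $n$, and with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] if the densities are at most $\Lambda$ and CDFs are used, then $W_2^2(\hat\mu^{\rm sp}_{ij},\mu_{ij})\le C\tilde r$;
\item[(b)] if the quantile functions have $\Lambda$-Lipschitz derivatives and quantile functions are used, then $W_2^2(\hat\mu^{\rm sp}_{ij},\mu_{ij})\le C(\tilde r+n^{-2})$.
\end{enumerate}
\end{theorem}

Suppose that $M\gtrsim N$, and that $d\ge2$ or $n\le Np$. Then $\tilde r$ equals $r$ up to logarithms, so (a) is nearly optimal by Thm.~\ref{thm:lower}. Part (b) covers all regular distributions of \citet{feitelberg} on a common bounded interval. It is nearly optimal if, in addition, $n\ge(Np)^{1/(d+1)}$.

\section{Discussion}

Three quantities govern the error of distributional matrix completion in the row-Lipschitz model. They are the spacing of the rows observed in the target column, the error of nonparametric regression on that column's $nNp$ samples, and the error of locating the target row from its own $nMp$ samples.

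Several questions remain. We do not know whether $r$ is attainable in polynomial time in general, in particular when $N\gg M$. Our bounds differ by a logarithm when $q=2$. Our optimality claims concern a common sample size, and our tuning uses the model constants. Finally, we have not derived limit laws or confidence bands for these estimators, nor evaluated them on data.

\appendix

\section{Proof of Thm.~\ref{thm:main}}

\subsection{Overview and main argument}

We compare $\hat z$ with a labeling built from the latent factors, and then pass from the whole matrix to one cell by symmetry. Until the last step, we analyze the procedure without resetting the mark of $(i,j)$.

Fix a partition $H_1,\dots,H_k$ of $\Hrow$, and let $\bar\eta$ be its value in the definition of $\eta_k$. Let $z^*(u)$ be the index of the part containing $x_u$. We claim that, for every cell,
\begin{equation}\label{eq:oracle}
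\E\big[\ell(\mu_{uv},a^{z^*}_{uv})\mid(u,v)\in\cI\big]\le\frac{3k}{Np}+\frac1\tau\Big(2\kappa\bar\eta+12\,\omega\Big(\frac k{nNp}\Big)\Big)=:\varepsilon^*.
\end{equation}

Condition on the factors, on $\cI$, and on the mask and samples of the training cells. The $J=k^{N+1}$ arrays $a^z$ are now fixed. The cells of $\cI$ are available independently, with probabilities $\pi(x_u,y_v)/2\in[p/2,\kappa p/2]$, and their samples are independent of the training data. Apply Prop.~\ref{prop:select}, bound the minimum by the value at $z^*$, and take expectations. By \eqref{eq:oracle},
\begin{equation}\label{eq:avg}
\frac{\E\,\cL(\mu,a^{\hat z})}{(N+1)(M+1)}\le C\Big(\kappa\varepsilon^*+\frac{\log(ek)}{Mp}\Big).
\end{equation}

The joint law of the factors, mask, samples and marks is invariant under permutations of rows and of columns, and the procedure is equivariant. Hence $\E[\ell(\mu_{uv},a^{\hat z}_{uv})\mathbf 1\{(u,v)\in\cI\}]$ is the same for all cells, and so equals the left side of \eqref{eq:avg}. Resetting the mark of $(i,j)$ amounts to conditioning on that mark being spare. This event has probability $1/3$ and implies $(i,j)\in\cI$. Therefore $\E\,\ell(\mu_{ij},\hat\mu_{ij})$ is at most three times the bound in \eqref{eq:avg}. Multiplying by $\tau$ and taking the infimum over partitions proves the theorem. \qed

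\subsection{Proof of claim \eqref{eq:oracle}}

Condition throughout on $(u,v)\in\cI$. Let $\mathcal U$ be the set of rows $u'\ne u$ such that $z^*(u')=z^*(u)$ and $(u',v)$ is an observed training cell. Let $K=|\mathcal U|$ and $w_c=\Prow(H_c)$. Given $y_v$ and a value $x_u\in H_c$, the count $K$ is binomial with $N$ trials and success probability $\theta\ge pw_c/3$. Such a variable has $\E(K+1)^{-1}\le1/((N+1)\theta)$. Averaging over $x_u$ and $y_v$ gives
\[
\Prob(K=0)\le\E\frac1{K+1}\le\sum_{c:\,w_c>0}w_c\,\frac3{Npw_c}\le\frac{3k}{Np}.
\]

On $\{K\ge1\}$, apply Lem.~\ref{lem:pool} conditionally on the factors, marks and mask. Given $x_u$, $y_v$ and $\mathcal U$, the factor of each $u'\in\mathcal U$ has density proportional to $\pi(\cdot,y_v)$ with respect to $\Prow(\cdot\mid H_c)$. This density is at most $\kappa$, so the first term of the lemma contributes at most $2\kappa\bar\eta$. For the second term, concavity and $\omega(0)=0$ give
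\[
\E\Big[\omega\Big(\frac1{nK}\Big)\mathbf 1\{K\ge1\}\Big]\le\omega\Big(\E\frac2{n(K+1)}\Big)\le6\,\omega\Big(\frac k{nNp}\Big).
\]
Using $\ell\le1$ on $\{K=0\}$ and $\ell\le W_2^2/\tau$ elsewhere proves the claim. \qed

\subsection{Proof of Prop.~\ref{prop:select}}

Let $s^*$ attain $\cL^*=\min_s\cL(\mu,a^s)$. By Markov's inequality, independence and Lem.~\ref{lem:test}, for each $t$,
\[
\Prob(\Psi(s^*,t)\ge0)\le\prod_{e\in\cI}\Big(1+p_e\big(\E \exp\Psi(Y_e;a_e^{s^*},a_e^t)-1\big)\Big)
\le\exp\Big(16\kappa p\cL^*-\frac p{32}\cL(a^{s^*},a^t)\Big).
\]
A union bound gives $\Prob\big(D(s^*)>512\kappa\cL^*+32(\log J+\lambda)/p\big)\le e^{-\lambda}$ for every $\lambda>0$. Hence $\E D(s^*)\le512\kappa\cL^*+32\log(eJ)/p$.

By antisymmetry, one of $\Psi(s^*,\hat s)$ and $\Psi(\hat s,s^*)$ is nonnegative. Thus
\[
\cL(a^{s^*},a^{\hat s})\le\max\{D(s^*),D(\hat s)\}=D(s^*).
\]
Since $\sqrt\ell$ is a metric, $\cL(\mu,a^{\hat s})\le2\cL^*+2D(s^*)$. Taking expectations completes the proof. \qed

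\section{Proofs of the lemmas for Thm.~\ref{thm:main}}

\subsection{Proof of Lem.~\ref{lem:pool}: pooling}

Couple each draw from $\nu_l$ optimally with a draw from $\mu$, independently over the $nK$ draws. The new points are i.i.d.\ from $\mu$; call their empirical distribution $\hat\mu$. Matching each point with its partner gives $\E W_2^2(\hat\nu,\hat\mu)\le K^{-1}\sum_lW_2^2(\nu_l,\mu)$. Now use $W_2^2(\hat\nu,\mu)\le2W_2^2(\hat\nu,\hat\mu)+2W_2^2(\hat\mu,\mu)$. \qed

\subsection{Proof of Lem.~\ref{lem:mid}: midpoint potential}

If $a=b$, take $\phi_{a,b}=0$. Otherwise let $(X,X')$ be an optimal coupling, let $\psi$ be as in Sec.~\ref{sec:ot}, and put $\bar X=(X+X')/2$. Define $\phi(x)=\psi_1(2x)-|x|^2-c$, with $c$ chosen so that $\E\phi(\bar X)=0$. Then $\nabla\phi(x)=2x-2\,\mathrm{prox}(2x)$. Since $\mathrm{prox}(X+X')=X$, we have
\begin{equation}\label{eq:three}
\nabla\phi\text{ is 2-Lipschitz},\qquad\nabla\phi(\bar X)=X'-X,\qquad\E\phi(\bar X)=0.
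\end{equation}
By gluing couplings, construct $Z\sim\mu$ on the same space with $\E|Z-X|^2=W_2^2(\mu,a)$. From \eqref{eq:three},
\[
\phi(Z)\le\phi(\bar X)+\langle X'-X,Z-\bar X\rangle+|Z-\bar X|^2=\phi(\bar X)+|Z-X|^2-\tfrac14|X'-X|^2.
\]
Taking expectations gives the first inequality. The second follows from
\[
|\nabla\phi(Z)|\le|X'-X|+2|Z-\bar X|\le2|X'-X|+2|Z-X|.
\]
Only \eqref{eq:three} was used, and $-\phi$ satisfies \eqref{eq:three} with $X$ and $X'$ exchanged. So we construct $\phi$ once for each unordered pair and set $\phi_{a,b}=\phi$ and $\phi_{b,a}=-\phi$. \qed

\subsection{Proof of Lem.~\ref{lem:test}: one cell}

Put $\alpha=W_2^2(\mu,a)/\tau$, $\Delta=W_2^2(a,b)/\tau$ and $S=\tau^{-1}\int\phi_{a,b}\,dY$. Lem.~\ref{lem:mid} and the Poincar\'e inequality give
\[
\E S\le\beta:=\alpha-\frac\Delta4,\qquad\Var(S)\le\frac{8\sigma^2(\alpha+\Delta)}{n\tau}\le\frac{8(\alpha+\Delta)}{C_0}.
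\]

\paragraph{Case $\alpha\ge1/8$.} The claimed bound is at least $3-1/32>e$, and $\Psi\le1$.

\paragraph{Case $\alpha<1/8$ and $\Delta\le1$.} The function $e^{\chi(s)}$ is nondecreasing and is at most $1+s+s^2$ for all real $s$. We have $S\le\beta+(S-\E S)$ and $\beta^2\le\alpha/8+\Delta/16$. Hence
\[
\E e^{\chi(S)}\le1+\beta+\beta^2+\Var(S)\le1+2\alpha-\Delta/8.
\]
This suffices, because here $\ell(\mu,a)=\alpha$ and $\ell(a,b)=\Delta$.

\paragraph{Case $\alpha<1/8$ and $\Delta>1$.} Now $\E S\le-\Delta/8$ and $\Var(S)\le9\Delta/C_0$. Chebyshev's inequality gives $\Prob(S>-\Delta/16)\le2304/C_0$. Therefore $\E e^{\chi(S)}\le e^{-1/16}+2304e/C_0<1-1/32$. \qed

\section{Proof of Cor.~\ref{cor:rate}}\label{app:cor}

Let $\epsilon\in(0,1)$ and $B\ge1$ be constants chosen below, and set
\[
c=\epsilon/d,\qquad\rho=r+e^{-cMp},\qquad k=\lceil\epsilon\rho^{-d/2}\rceil,\qquad\tau=\max\{B\rho,\,C_0\sigma^2/n\}.
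\]
Take $Np$ and $Mp$ large enough that $\rho\le1$ and $\min\{Np,Mp\}\ge4/\epsilon$. Then $k\le2\rho^{-d/2}$. The first two terms of $r$ give $\rho^{-d/2}\le Np$ and $(nNp)^{-1}\le\rho^{(d+\bar q)/2}$, so
\[
\frac k{Np}\le2\epsilon,\qquad\frac k{nNp}\le2\rho^{\bar q/2}\le2\rho.
\]
The other two terms of $\rho$ give $\log(1/\rho)\le\min\{cMp,\log(nMp)\}$. Since $\log(ek)\le2+\frac d2\log(1/\rho)$, it follows that
\[
\theta:=\frac k{Np}+\frac{\log(ek)}{Mp}\le\min\{3\epsilon,\,(4+d)n\rho\}.
\]
Thus $\tau\theta\le3\epsilon B\rho+C_0\sigma^2(4+d)\rho$. By \eqref{eq:eta} and Ex.~\ref{ex:cube}, $\eta_k+\omega(k/(nNp))\le C_\epsilon\rho$. As $B\rho\le\tau$, Markov's inequality and Thm.~\ref{thm:main} yield
\[
\Prob\big(W_2^2(\hat\mu_{ij},\mu_{ij})>B\rho\big)\le C\kappa^2\big(3\epsilon+C'_\epsilon/B\big),
\]
where $C'_\epsilon$ does not depend on $B$. Choose $\epsilon$ small and then $B$ large to make this at most $\delta$. If $\omega(s)$ is a multiple of $s\log(e+1/s)$, then $\omega(2\rho)=O(\rho\log(e+1/\rho))$. The same argument then applies with $B\rho\log(e+1/\rho)$ in place of $B\rho$. \qed

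\section{Proof of Thm.~\ref{thm:lower}}

We use Assouad's and Fano's methods \citep[Ch.~2]{tsybakov} on a single family of models.

\subsection{The family of models}

Fix a smooth nonzero $g\ge0$, supported in $[\frac14,\frac34]^q$, such that $g$, $\nabla g$ and $\nabla^2g$ have norm at most $1$. Let $h\ge1$ be an integer and $\theta\in[0,\frac12]$. For signs $s=(s_l)$ indexed by $l\in\{0,\dots,h-1\}^q$, let $\nu_{\theta,s}$ be the law of $Q(U)$, where
\[
Q(t)=t+\frac\theta h\sum_ls_l\,g(ht-l)\,\mathbf e_1
\]
and $\mathbf e_1$ is the first coordinate vector. The map $Q$ is $\frac32$-Lipschitz and increasing along lines parallel to $\mathbf e_1$. It fixes all points outside the cubes $(l+[\frac14,\frac34]^q)/h$, so it maps each of these cubes onto itself. Its Jacobian lies in $[1-\theta,1+\theta]$. Hence the density of $\nu_{\theta,s}$ lies in $[\frac23,2]$, is within $2\theta$ of $1$, and depends on $s$ only through $s_l$ on the $l$-th cube.

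For $q=1$ we use only $h=1$. Then $Q'\in[\frac12,\frac32]$, $|Q''|\le\frac12$, and the density is smooth and constant near the endpoints. The curvature functional of \citet[Def.~1(vi)]{feitelberg} equals $\sup_tt(1-t)|Q''(t)|/Q'(t)\le\frac14$. So these laws are regular.

Let $d_H(s,s')$ be the fraction of coordinates in which $s$ and $s'$ differ. For a constant $c_q>0$,
\begin{gather}
W_2(\nu_{\theta,s},\nu_{\theta',s})\le\frac{|\theta-\theta'|}h,\qquad
W_2(\nu_{\theta,s},\nu_{\theta,s'})\ge c_q\frac\theta h\,d_H(s,s'),\label{eq:sep}\\
\KL(\nu_{\theta,s}\|\mathrm{Unif})\le4\theta^2,\qquad
\KL(\nu_{\theta,s}\|\nu_{\theta,s'})\le24\,\theta^2d_H(s,s').\label{eq:kl}
\end{gather}
The first bound follows by coupling through $U$, and \eqref{eq:kl} follows from $\KL\le\chi^2$. For the second bound, fix a Lipschitz $G$ that vanishes outside $(0,1)^q$ and equals $t_1$ on $[\frac14,\frac34]^q$. The function $\varphi(t)=h^{-1}\sum_ls_lG(ht-l)$ has Lipschitz constant at most that of $G$, and
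\[
\int\varphi\,d(\nu_{\theta,s}-\nu_{\theta,s'})=\frac{2\theta}h\,d_H(s,s')\int g.
\]
The bound follows because $W_2\ge W_1$.

Now take an integer $b\ge1$ and $h\in\{1,b\}$. Divide $[0,1]^d$ into $b^d$ equal cubes, and let $\zeta(x)$ index the cube containing $x$. Put
\[
\beta(x)=\min\{1,\,4db\cdot\mathrm{dist}(x,\text{boundary of its cube})\},\qquad
\theta_0=\frac{c_0h}b,\qquad c_0=\min\Big\{\frac12,\frac L{4d}\Big\}.
\]
A column factor is a list $y=(s^1,\dots,s^{b^d})$ of independent uniform sign vectors, and
\[
f(x,y)=\nu_{\theta_0\beta(x),\,s^{\zeta(x)}}.
\]
By \eqref{eq:sep}, $f(\cdot,y)$ is $L$-Lipschitz on each cube. It equals the uniform law on cube boundaries, so it is $L$-Lipschitz on $[0,1]^d$.

\subsection{Reduction to guessing signs}

The event $\beta(x_i)=1$ has probability $(1-\frac1{2d})^d\ge\frac12$ and is independent of $\zeta(x_i)$. We condition on it. Then $\mu_{ij}=\nu_{\theta_0,s^*}$, where $s^*$ is component $\zeta(x_i)$ of $y_j$. Let $\hat s$ minimize $W_2(\tilde\mu,\nu_{\theta_0,s})$ over $s$. The triangle inequality and \eqref{eq:sep} give
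\[
W_2(\tilde\mu,\mu_{ij})\ge c_qc_0\,d_H(\hat s,s^*)/(2b).
\]
Suppose that every guess of each coordinate of $s^*$ errs with probability at least $\frac14$. Then $\E d_H(\hat s,s^*)\ge\frac14$, and so $\Prob(d_H(\hat s,s^*)\ge\frac18)\ge\frac18$. Removing the conditioning, we obtain
\begin{equation}\label{eq:lb}
\Prob\big(W_2^2(\tilde\mu,\mu_{ij})\ge c\,b^{-2}\big)\ge1/16.
\end{equation}
We verify the supposition for four choices of $(b,h)$.

\paragraph{Limited data in the target column.} Fix a coordinate $l$ and reveal all latent factors except the sign $s^*_l$. The two values of this sign affect only the observed cells $(u,j)$ with $u\ne i$ and $\zeta(x_u)=\zeta(x_i)$. The expected number of such cells is $Np/b^d$. The two joint laws of the data and the revealed factors therefore satisfy
\[
\mathrm{TV}\le Np/b^d,\qquad\KL\le24\,\theta_0^2h^{-q}\,nNp/b^d.
\]
A guess errs with probability at least $(1-\mathrm{TV})/2$. By Pinsker's inequality, it suffices that either bound be at most $\frac12$.

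The first bound is at most $\frac12$ for $h=1$ and $b=\lceil(2Np)^{1/d}\rceil$. For the second, take $h=1$ if $q\le2$ and $h=b$ if $q\ge3$. Then $\KL\le6nNp\,b^{-d-\bar q}$, and $b=\lceil(12nNp)^{1/(d+\bar q)}\rceil$ suffices. These choices give the first two terms of $r$ in \eqref{eq:lb}.

\paragraph{Limited data in the target row.} Take $h=1$ and reveal all factors except $x_i$. The index $\zeta=\zeta(x_i)$ is uniform. Its posterior $w$ depends only on $\mathcal D$, the factors $(y_v)_{v\ne j}$ together with the mask and observed samples of row $i$ in those columns. In particular, $w$ is independent of $y_j$.

The columns of $\mathcal D$ are independent given $\zeta$. Given its column factor, an observed cell carries at most $4n\theta_0^2\le n/b^2$ nats of information about $\zeta$, by \eqref{eq:kl}. It also carries at most $\log2$, since it depends on $\zeta$ through one sign. So the mutual information satisfies
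\[
I:=I(\zeta;\mathcal D)\le Mp\min\{n/b^2,1\}.
\]
If $\log b\ge4(I+1)$, Fano's inequality gives $\E\max_aw_a\le(I+\log2)/\log(b^d)\le\frac14$. Write $y_j=(s^a)_a$. The best guess of $s^*$ is then correct with probability
\[
\frac12+\frac12\,\E\Big|\sum_aw_as^a\Big|\le\frac12+\frac12\Big(\E\sum_aw_a^2\Big)^{1/2}\le\frac34.
\]
The condition $\log b\ge4(I+1)$ holds for $b=\lceil e^{4(Mp+1)}\rceil$. For large $nMp$ it also holds for $b=\lceil(32nMp/\log(nMp))^{1/2}\rceil$, since then $I\le\frac1{32}\log(nMp)$ and $\log b\ge\frac14\log(nMp)$. These choices give $e^{-CMp}$ and the third term of $r$.

Among the four models, the one with the smallest $b$ proves the theorem. \qed

\section{Proofs for the polynomial-time estimators}

We use two forms of Bernstein's inequality. First, let $S$ be a sum of independent variables in $[0,R_0]$. Each of the inequalities
\begin{equation}\label{eq:chernoff}
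\E S\le2S+2R_0\lambda,\qquad S\le2\E S+2R_0\lambda
\end{equation}
fails with probability at most $e^{-\lambda}$. Second, let $G_l$ be independent centered $d_1\times d_2$ matrices with $\|G_l\|_{\rm op}\le R_0$. Suppose that $\sum\E G_lG_l^\top$ and $\sum\E G_l^\top G_l$ have operator norm at most $V$. By \citet[Thm.~1.6]{tropp}, with probability at least $1-(d_1+d_2)e^{-\lambda}$,
\begin{equation}\label{eq:bernstein}
\Big\|\sum G_l\Big\|_{\rm op}^2\le C(V\lambda+R_0^2\lambda^2).
\end{equation}

\subsection{Proof of Prop.~\ref{prop:pooled}}

Let $\lambda=\log(4N/\delta)$. The error is at most $R^2$, so we may assume $Mp^2\ge8\lambda$. By the binomial Chernoff bound, a given row then shares at least $Mp^2/2$ columns $v\ne j$ with row $i$, except with probability $e^{-\lambda}$.

Condition on the row factors and the mask, and put $D_u=\E_{y}W_2^2(f(x_i,y),f(x_u,y))$. The terms averaged in $\rho_{iu}$ are independent and lie in $[0,R^2]$. Each has mean at least $D_u$, because the expectation of a coupling of two empirical distributions is a coupling of the true ones. By \eqref{eq:chernoff} and a union bound, with probability at least $1-\delta/2$ overall,
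\[
D_u\le2\eta+4R^2\lambda/(Mp^2)\qquad\text{for all }u\in\cN.
\]
This event and $\cN$ are determined by the row factors, the mask and the data outside column $j$. Conditionally on these, $y_j$ still has law $\Pcol$. Lem.~\ref{lem:pool}, averaged over $y_j$, therefore bounds the conditional expected error by $2\max_{u\in\cN}D_u+2\omega(1/(n_j|\cN|))$. Markov's inequality at level $\delta/2$ completes the proof. \qed

\subsection{Proof of Thm.~\ref{thm:spectral}: the vector representation}

\begin{lemma}[CDF and Wasserstein distances]\label{lem:cdf}
Consider two laws on $[0,1]$ with CDFs $F_1,F_2$, and let $\Lambda\ge2$. If both have densities at most $\Lambda$, then $\|F_1-F_2\|_{L^2}^2\le\Lambda W_2^2$. If both have $\Lambda$-Lipschitz quantile functions, then $W_2^2\le2\Lambda\|F_1-F_2\|_{L^2}^2$.
\end{lemma}

\begin{proof}
Let $I_t$ be the interval between the quantiles $Q_1(t)$ and $Q_2(t)$. Then $W_2^2=\int_0^1|I_t|^2dt$, and by Fubini's theorem
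\[
\|F_1-F_2\|_{L^2}^2=\int_0^1\!\int_{I_t}|F_1(y)-F_2(y)|\,dy\,dt.
\]
Fix $t$ and suppose that $Q_1(t)<y<Q_2(t)$, so that $F_2(y)<t\le F_1(y)$. With bounded densities, $F_1(y)-F_2(y)\le\Lambda(y-Q_1(t))+\Lambda(Q_2(t)-y)=\Lambda|I_t|$. This gives the first claim. With Lipschitz quantile functions,
\[
F_1(y)-t\ge\min\Big\{1-t,\frac{y-Q_1(t)}\Lambda\Big\},\qquad t-F_2(y)\ge\min\Big\{t,\frac{Q_2(t)-y}\Lambda\Big\}.
\]
Both fractions are at most $\frac12$. Use the first inequality if $t\le\frac12$ and the second otherwise. In either case the inner integral is at least $|I_t|^2/(2\Lambda)$.
\end{proof}

Condition on the factors, and let $\Theta_{uv}=\E Z_{uv}$, where $Z_{uv}$ is defined for every cell from its possibly unseen samples. We claim that, for a constant $B=B(d,L,\Lambda)$,
\begin{equation}\label{eq:vec}
\|Z_{uv}\|\le1,\qquad\E\|Z_{uv}-\Theta_{uv}\|^2\le\frac Bn,\qquad\min_{\mathrm{rank}\,\Gamma\le k}\|\Theta-\Gamma\|_F^2\le m^2Bk^{-2/d}.
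\end{equation}
The first bound is immediate. The second follows from the binomial variance for CDFs, and from Ex.~\ref{ex:cube} for quantile functions.

For the third, note that $\|\Theta_{uv}-\Theta_{u'v}\|^2\le\Lambda W_2^2(\mu_{uv},\mu_{u'v})$. In case (a) this follows from Lem.~\ref{lem:cdf}. In case (b), generate both samples from the same uniform variables. The expected squared distance between the empirical quantile functions is then $W_2^2(\mu_{uv},\mu_{u'v})$, and Jensen's inequality applies. Now group the rows by the grid used for \eqref{eq:eta}, and replace each row by a representative of its group. This gives the required $\Gamma$.

\subsection{Contraction over the rounds}

We first analyze the procedure without moving the fold of $(i,j)$. Set $\lambda=\log(56Tm^2/\delta)$ and $P_0=mp_0/\lambda$. Let $\varepsilon_t$ be $m^{-2}$ times the sum of $\|\hat\Theta^t_{uv}-\Theta_{uv}\|^2$ over the cells active after round $t$, so that $\varepsilon_0\le1$. Fix a round $t$ and put
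\[
\vartheta=\varepsilon_{t-1}+B/n+1/P_0.
\]
Given the earlier folds and their samples, each cell outside $\Omega_{<t}$ belongs to $\Omega_t$ independently, with probability $p_t\ge p_0$. Its samples are independent of this past.

\paragraph{Trimming.} Let $S_u$ be the score of row $u$, and let $\bar S_u$ be its conditional mean given the past. Thus $\bar S_u$ is the sum of $\E\|Z_{uv}-\hat\Theta^{t-1}_{uv}\|^2$ over the active cells of the row outside $\Omega_{<t}$. In particular, $\sum_u\bar S_u\le m^2(\varepsilon_{t-1}+B/n)$.

Cell scores lie in $[0,4/p_0]$. By \eqref{eq:chernoff}, except with probability $(2m+1)e^{-\lambda}$, we have $S\le8m^2\vartheta$ and $\bar S_u\le2S_u+8m/P_0$ for all rows, and likewise for all columns. Every surviving row or column then has conditional mean score at most $24m\vartheta/\gamma$. Let $I^*$ and $J^*$ be the sets of previously active rows and columns with this property. They are determined by the past and the factors, and on the event above they contain the survivors.

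\paragraph{Operator norm of the noise.} On the surviving cells, write $X-\Theta=\Xi+\Xi'$, where $\Xi$ is supported outside $\Omega_{<t}$ and $\Xi'$ inside it.

Extend $\Xi$ to $I^*\times J^*$ by the formula of Step~2. Given the past, its cells are independent and centered, with
\[
\|\Xi_{uv}\|\le4/p_0,\qquad\E\|\Xi_{uv}\|^2\le p_0^{-1}\E\|Z_{uv}-\hat\Theta^{t-1}_{uv}\|^2.
\]
Take one summand per cell in \eqref{eq:bernstein}. The two variance matrices are diagonal and block diagonal, respectively. Their norms are bounded by the largest row sum and column sum of $\E\|\Xi_{uv}\|^2$. So we may take $V=24m\vartheta/(\gamma p_0)$.

The matrix $\Xi'$ is a submatrix of the one with cells $\mathbf 1\{(u,v)\in\Omega_{<t}\}(Z_{uv}-\Theta_{uv})$. Given only the factors, these cells are independent and centered, and \eqref{eq:bernstein} applies with $R_0=2$ and $V=mB/n$.

Passing to a submatrix does not increase the operator norm. Since $\lambda\le\lambda/p_0=m/P_0$ and $1/P_0\le\vartheta$, we obtain
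\begin{equation}\label{eq:op}
\|X-\Theta\|_{\rm op}^2\le\frac{Cm^2\vartheta}{\gamma P_0}.
\end{equation}
The total failure probability is at most $7m^2e^{-\lambda}$ per round, and hence at most $\delta/8$ over all rounds.

\paragraph{Projection.} Let $\hat\Gamma$ be the rank-$k$ approximation of $X$. Let $\Gamma$ be the matrix from \eqref{eq:vec}, restricted to the surviving cells. Expanding $\|X-\hat\Gamma\|_F^2\le\|X-\Gamma\|_F^2$ gives
\[
\|\hat\Gamma-\Theta\|_F^2-\|\Gamma-\Theta\|_F^2\le2\langle X-\Theta,\hat\Gamma-\Gamma\rangle\le2\sqrt{2k}\,\|X-\Theta\|_{\rm op}\big(\|\hat\Gamma-\Theta\|_F+\|\Gamma-\Theta\|_F\big).
\]
Hence $\|\hat\Gamma-\Theta\|_F\le\|\Gamma-\Theta\|_F+2\sqrt{2k}\|X-\Theta\|_{\rm op}$. Projecting the cells onto the unit ball does not increase the error. By \eqref{eq:op}, for an absolute constant $C_1\ge1$,
\[
\varepsilon_t\le2Bk^{-2/d}+\frac{C_1k}{\gamma P_0}\Big(\varepsilon_{t-1}+\frac Bn+\frac1{P_0}\Big).
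\]
Choose $c$ in the theorem so that $P\le\gamma P_0/(2C_1)$. Since $k\le P$, the coefficient of $\varepsilon_{t-1}$ is at most $\frac12$. Iterating and using $2^{-T}\le m^{-2}$,
\[
\varepsilon_T\le m^{-2}+4Bk^{-2/d}+\frac kP\Big(\frac Bn+\frac1P\Big)\le C_2\tilde r.
\]

\paragraph{The target cell.} Call a cell bad if it ends inactive or has squared error above $4C_2\tilde r/\delta$. Each round removes at most $\gamma m$ rows and $\gamma m$ columns. On the event above, the fraction of bad cells is therefore at most $2\gamma T+\delta/4=3\delta/8$. Overall, the expected fraction is at most $\delta/2$.

After averaging over the factors, all cells are equally likely to be bad. Folds above $T$ are never used, so moving $(i,j)$ to fold $2T$ is equivalent to conditioning on an event of probability $\frac12$. Thus, with probability at least $1-\delta$, the target stays active and
\begin{equation}\label{eq:target}
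\|H-\Theta_{ij}\|^2\le4C_2\tilde r/\delta,\qquad\text{where }H=\hat\Theta^T_{ij}.
\end{equation}

\subsection{Conversion to a distribution}\label{app:convert}

Let $F$ and $Q$ be the CDF and quantile function of $\mu_{ij}$. Note that $m^{-2}\le\tilde r$.

\paragraph{Case (a).} Consider the continuous piecewise linear quantile functions $\tilde Q:[0,1]\to[0,1]$ with knots at multiples of $m^{-2}$, knot values in $\Lambda m^{-2}\mathbb Z$, and slopes in $\{0,\Lambda\}$. Return the one whose CDF $\tilde F$ is closest to $H$ in $L^2[0,1]$. By Fubini's theorem,
\[
\|\tilde F-H\|^2=\|1-H\|^2+2\int_0^1\!\int_0^{\tilde Q(t)}(H(y)-t)\,dy\,dt.
\]
The objective is additive over the linear pieces, so dynamic programming finds the minimizer in polynomial time.

Rounding $Q$ down at the knots gives a member of this family within $2\Lambda/m^2$ of $Q$ in supremum norm. That member has $\|\tilde F-F\|^2\le\int|\tilde F-F|=\int|\tilde Q-Q|\le2\Lambda/m^2$. The returned CDF is therefore within $2\|H-F\|+\sqrt{2\Lambda}/m$ of $F$. Also $\|\Theta_{ij}-F\|=\|\Pi F-F\|\le\Lambda/m$. Now \eqref{eq:target} and Lem.~\ref{lem:cdf} prove (a).

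\paragraph{Case (b).} Return the law of $H(U)$, with $U$ uniform on $[0,1]$. Its $W_2$ distance from $\mu_{ij}$ is at most $\|H-Q\|$. At level $t$, the empirical quantile function is distributed as $Q(U_{(l)})$, where $l=\lceil nt\rceil$ and $U_{(l)}$ is the $l$-th order statistic of $n$ uniform variables. We have $|\E U_{(l)}-t|\le1/n$ and $\E(U_{(l)}-t)^2\le2/n$. Taylor's formula then gives $|\E Q(U_{(l)})-Q(t)|\le2\Lambda/n$. Hence $\|\Theta_{ij}-Q\|\le2\Lambda/n+\Lambda/m$, and \eqref{eq:target} proves (b). \qed

\end{document}
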